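# Certifying Fragility in Synthetic Control: Instance-Optimal Intervals and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The weight-robust treatment effect of Koo and Guo (2025) is determined by two linear programs, yet its confidence interval is justified by sending the number of perturbed programs to infinity. We ask how much computation a short honest interval requires. With $N$ Gaussian controls, we construct an interval that is optimal at every population, up to a factor of order $N^3$ in the pre-treatment sample size and an additive post-treatment error. It solves $2^{O(N)}$ linear programs in general and $O(N^{r+2})$ under an $r$-factor model. Both exponents have the right order under the randomized exponential time hypothesis. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time honest intervals can be no shorter than Koo and Guo's rate, up to a power of $N$, even at populations where ours has nearly parametric length. The barrier is one-sided. Estimating the effect and certifying that it is robust take polynomially many linear programs, whereas certifying that it is fragile is NP-hard.

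## 1 Introduction

Synthetic control (Abadie et al., 2010) imputes the untreated outcome of one unit by a convex combination of $N$ controls. Koo and Guo (2025) consider all weights that satisfy the pre-treatment moment conditions up to a tolerance $\lambda$. The effects implied by these weights form a sensitivity interval. Its point nearest zero is their *weight-robust treatment effect* (WRoTE), denoted $\tau^*$.

A confidence interval for $\tau^*$ can support two opposite conclusions.

- **Robustness:** A positive lower bound on $|\tau^*|$ shows that no admissible weight removes the effect.
- **Fragility:** A small upper bound on $|\tau^*|$ shows that some admissible weight nearly removes it. An outer confidence set for the sensitivity interval cannot show this.

Koo and Guo take a union of intervals from $M$ randomly perturbed problems. With $T_0$ pre-treatment and $T_1$ post-treatment periods, they obtain length $(\lambda\sqrt{T_0})^{-1}+T_1^{-1/2}$ up to logarithms, for fixed $N$ and $M\to\infty$. Their approximation bound decays as a power of $M$ with exponent of order $N^{-2}$. We ask when shorter intervals exist, and whether exponential computation is needed to find them.

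### 1.1 Results and Contributions

Call a procedure *instance-optimal* if, at every population, it reports only values that no honest interval could reliably exclude with $T_0/\mathrm{poly}(N)$ pre-treatment periods, up to the post-treatment error. Section 2.2 makes this precise. We obtain the following costs.

| Task | Linear programs that suffice | Conditional lower bound on time |
|---|---|---|
| Honest interval at Koo and Guo's rate | $2$ | |
| Instance-optimal point estimate | $2$ | |
| Instance-optimal certificate of robustness | $4N$ | |
| Instance-optimal interval, $r$ factors | $O(N^{r+2})$ | $N^{\Omega(r)}$ |
| Instance-optimal interval, any covariance | $2^{O(N)}$ | $2^{\Omega(N)}$ |

There are two main contributions.

1. We replace random perturbations by the vertices of a polytope of plausible weights. The resulting interval has finite-sample coverage and is instance-optimal for every $\lambda\ge0$, including at singular covariance matrices (Theorems 1 and 2).
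2. We prove lower bounds on running time that apply to every honest procedure (Theorem 3). At the populations we construct, the factor $1/\lambda$ is statistically unnecessary but computationally unavoidable. For very small $\lambda$, polynomial-time intervals do not shrink there at all.

### 1.2 Other Related Works

**Inference on linear programs.** Cho and Russell (2024), Gafarov (2025) and Voronin (2025) give tractable procedures that enlarge the target or restrict the geometry of the constraints to obtain uniform validity. Liu (2025) gives pointwise inference over a set of synthetic weights. The uniformly valid procedure of Budanova and Mbakop (2026) solves nonconvex programs, and they ask for a tractable alternative. Theorem 3 limits how well such an alternative can adapt in finite samples. It does not concern their pointwise power criterion.

**Uncertain linear programs.** With interval right-hand sides, the best optimal value is easy to compute and the worst is NP-hard (Gabrel et al., 2010). This remains so among feasible instances (Hladík, 2018). That asymmetry is the closest antecedent of ours, but it concerns one particular computation. A statistical lower bound must also cover procedures that never optimize over a confidence region.

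**Computational barriers in statistics.** Zhang et al. (2014) embed a worst-case hard problem in the design of a sparse regression, an idea that we borrow. Hardt and Ullman (2014) give a barrier for adaptive data analysis. Diakonikolas et al. (2026) give a statistical-query barrier for adaptive robust confidence sets. Our problem involves neither sparsity nor contamination, and its estimation counterpart is easy.

**Notation.** $\Delta^N$ is the probability simplex and $e_j$ is a coordinate vector. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The eigenvalues of $\Sigma$ are $\lambda_1(\Sigma)\ge\dots\ge\lambda_N(\Sigma)$, and $\lambda_{N+1}(\Sigma)=0$. We fix $\alpha\in(0,0.1]$. Constants $C$ may change between occurrences and depend only on $\alpha$ unless indicated.

## 2 The Weight-Robust Effect: Assumptions and Challenges

### 2.1 Model and Estimand

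Let $Y_t$ be the outcome of the treated unit and $X_t\in\mathbb R^N$ the outcomes of the controls.

**Assumption 1.** The pre-treatment observations are i.i.d., with
$$X_t\sim\mathcal N(0,\Sigma),\qquad Y_t=X_t^\top b+u_t,\qquad b\in\Delta^N,$$
where $u_t\sim\mathcal N(0,\sigma^2)$ is independent of $X_t$. The parameters $b$, $\Sigma\succeq0$ and $\sigma>0$ are unknown. The post-treatment observations form an independent i.i.d. Gaussian sample in which $Y_t\mathbf 1-X_t$ has mean $c$ and coordinate variances at most one.

Write $\mathcal P$ for this class. In Koo and Guo's notation, $b=\beta^{(0)}$ and $c=\mu_Y\mathbf 1-\mu$. Their uncertainty class and the endpoints of their sensitivity interval are
$$\Omega(\Sigma,b)=\{\beta\in\Delta^N:\|\Sigma(\beta-b)\|_\infty\le\lambda\},\qquad L=\min_{\beta\in\Omega}c^\top\beta,\qquad U=\max_{\beta\in\Omega}c^\top\beta .$$
We write $L(\Sigma,b,c)$ when the arguments matter. It is finite for every symmetric $\Sigma$, since $b\in\Omega$. By their Theorem 2, $\tau^*$ is the projection of zero onto $[L,U]$:
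$$\tau^*=\phi(L,U),\qquad \phi(l,u)=\max(l,0)+\min(u,0).$$
Each of $L$, $U$ and $\tau^*$ is 1-Lipschitz in $c$ for $\|\cdot\|_\infty$. A closed interval $\mathrm{CI}$ is *honest* if $P\{\tau^*(P)\in\mathrm{CI}\}\ge1-\alpha$ for all $P\in\mathcal P$.

### 2.2 A Benchmark at Each Population

We use a two-point benchmark in the tradition of Donoho and Liu (1991) and Cai and Low (2004). For $\delta\le1/2$, let $\mathcal U_\delta(P)$ consist of the populations $P'\in\mathcal P$ that have the same $\sigma$ and post-treatment law as $P$, and satisfy
$$\Sigma'=\Sigma^{1/2}(I+H)\Sigma^{1/2},\quad H=H^\top,\quad\|H\|_F\le\delta,\qquad\|\Sigma^{1/2}(b'-b)\|_2\le\sigma\delta .$$
Let $J_\delta(P)$ be the smallest closed interval containing $\tau^*(P')$ for all $P'\in\mathcal U_\delta(P)$.

**Proposition 1.** *If an honest interval uses $T'$ pre-treatment periods and $\delta\le1/(20\sqrt{T'})$, then $P\{J_\delta(P)\subseteq\mathrm{CI}\}\ge0.9-2\alpha$ for every $P\in\mathcal P$.*

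This holds even for an interval designed to be short at the single population $P$.

### 2.3 The Cost of Random Perturbations

Koo and Guo's method builds on Guo (2024). It perturbs all entries of the sample second-moment matrix and discards any draw that is not positive semidefinite. Collinearity makes this expensive.

**Proposition 2.** *Let $\Sigma$ have rank $r\ge1$ and let $T_0\ge2$. The confidence set of Koo and Guo's Algorithm 2 is non-empty with probability at most $M\exp\{-(N-r)^2/C\}$.*

Their inference theory assumes nonsingular covariances. For fixed $T_0$, the bound also holds in the limit along $\Sigma+\zeta^2I$ as $\zeta\downarrow0$, because the positive semidefinite cone is closed.

## 3 Vertex-based Inference

Let $\widehat\Sigma=T_0^{-1}\sum_{t\le T_0}X_tX_t^\top$ and $S=\widehat\Sigma^{1/2}$. Let $\widehat b$ be a least-squares weight in $\Delta^N$, with mean squared residual $\widehat\sigma^2$. Let $\widehat c$ be the post-treatment average of $Y_t\mathbf 1-X_t$. Put
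$$\epsilon=\frac{3\{\sqrt N+\sqrt{2\log(10/\alpha)}\}}{\sqrt{T_0}},\qquad\rho=\frac{\widehat\sigma\epsilon}{2},\qquad\eta=\sqrt{\frac{2\log(4N/\alpha)}{T_1}} .$$
We assume $\epsilon\le1/2$ throughout. The point estimate $\widehat\tau$ is the WRoTE evaluated at $(\widehat\Sigma,\widehat b,\widehat c)$.

**Step 1: Plausible weights.** Let $s_1\ge\dots\ge s_N$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_i$. Put $h=\rho/\max(s_N,\rho)$. For $r\in\{0,\dots,N\}$, define
$$B_r=\{b'\in\Delta^N:\ b'\ge\widehat b-h\mathbf 1,\quad s_i|v_i^\top(b'-\widehat b)|\le\rho\ \text{ for }i\le r\}.$$
This is a simplex cut by $r$ slabs. A vertex is determined by one side of each of $i$ slabs together with $N-1-i$ coordinate bounds, for some $i$. The number of vertices is therefore at most
$$\sum_i\binom ri2^i\binom N{i+1}\le\min\{N(2N+1)^r,\ 6^N\},\tag{1}$$
and they can be listed by solving that many linear systems.

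**Step 2: Bounds on the endpoints.** Uncertainty in $\Sigma$ enters the primal or the dual program through its action on a single vector. We represent this action by
$$\mathcal K=\{(x,w)\in\mathbb R^N\times\mathbb R^N:\|w\|_\infty\le\sqrt N\epsilon\|x\|_\infty\},$$
which is the union of the $2N$ polyhedral cones $\{\|w\|_\infty\le\pm\sqrt N\epsilon x_j\}$. Define
$$\underline L=-\eta+\min\big\{\widehat c^\top\beta:\ \beta\in\Delta^N,\ b'\in B_r,\ x=S(\beta-b'),\ (x,w)\in\mathcal K,\ \|S(x+w)\|_\infty\le\lambda\big\},\tag{2}$$
$$\overline L=\eta+\max_{b'\text{ vertex of }B_r}\ \sup\big\{\min_j(\widehat c+d)_j-d^\top b'-\lambda\|y\|_1:\ d=S(Sy+w),\ (Sy,w)\in\mathcal K\big\}.\tag{3}$$
Let $-\overline U$ and $-\underline U$ be the values of (2) and (3), respectively, with $\widehat c$ replaced by $-\widehat c$.

**Step 3: Aggregation.** Report
$$\mathrm{CI}_r=[\phi(\underline L,\underline U),\ \phi(\overline L,\overline U)],\qquad\underline\tau=\operatorname{dist}(0,[\underline L,\overline U]).$$
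The robustness certificate $\underline\tau$ takes $4N$ linear programs for every $r$ and needs no vertices. The full interval takes another $4N$ programs per vertex.

## 4 Theoretical Justification

**Theorem 1.** *For every $P\in\mathcal P$ there is an event $\mathcal G$ of probability at least $1-\alpha$ on which $\tau^*\in\mathrm{CI}_r$ and $\underline\tau\le|\tau^*|$, simultaneously for all $r$ and all $\lambda\ge0$.*

Thus $r$ may be chosen from the data. It affects precision through
$$\kappa_r=1+\frac{\lambda_{r+1}(\Sigma)}{\max\{\lambda_N(\Sigma),\sigma^2/T_0\}} .$$
We always have $\kappa_N=1$. In an $r$-factor model, $\kappa_r$ is at most one plus the condition number of the idiosyncratic covariance, whatever the strength of the factors.

**Theorem 2.** *Suppose $\delta=7N\sqrt{\kappa_r}\,\epsilon\le1/2$. On $\mathcal G$,*
$$\mathrm{CI}_r\subseteq J_\delta(P)+[-2\eta,2\eta],\qquad\underline\tau\ge\operatorname{dist}(0,J_\delta(P))-2\eta,\qquad\operatorname{dist}(\widehat\tau,J_\delta(P))\le\eta .$$

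By Proposition 1, every honest interval based on at most $T_0/(CN^3\kappa_r)$ pre-treatment periods contains this $J_\delta(P)$ with probability at least $0.7$. With (1), this gives the instance-optimal upper bounds in Section 1.1.

**Corollary 1.** *For each fixed $P\in\mathcal P$ and all large $T_0$, the length of $\mathrm{CI}_N$ on $\mathcal G$ is at most $C_P/\sqrt{T_0}+4\eta$, uniformly in $\lambda\ge0$.*

This includes non-unique weights at $\lambda=0$, a case outside Koo and Guo's theory. Their own rate needs no vertex enumeration, as the shrinkage argument behind their Theorem 4 shows.

**Proposition 3.** *Let $\bar s^2=\max_j\widehat\Sigma_{jj}$ and $\xi_0=\bar s\rho+2\bar s^2\epsilon$. The interval*
$$\widehat\tau\pm\{\eta+2\|\widehat c\|_\infty\min(1,\xi_0/\lambda)\}$$
*is honest, where the minimum is one at $\lambda=0$. If $\sigma$, $\|c\|_\infty$ and $\max_j\Sigma_{jj}$ are bounded, its length on $\mathcal G$ is $O(\eta+\min\{1,\sqrt N/(\lambda\sqrt{T_0})\})$.*

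## 5 The Computational Barrier

Fix an integer $q\ge8$ and let $T_0=T_1=N^q$. Let $\lambda=\lambda(N)\in[0,N^{-4}]$ be rational and computable in time polynomial in $N$. Define
$$\delta_N=10^{-6}\frac{N^2}{\sqrt{T_0}},\qquad\ell_N=10^{-6}\min\Big\{1,\frac1{N^2\lambda\sqrt{T_0}}\Big\}\ \ge\ \delta_N .$$
Let $\mathcal F_r\subseteq\mathcal P$ consist of the populations for which

- $\sigma=1$, $\|c\|_\infty\le1$ and $\max_j\Sigma_{jj}\le4$;
- $\Sigma=G^\top G+\zeta^2I$ for some $\zeta\ge0$ and some $G$ with at most $r$ rows;
- $J_{\delta_N}(P)=\{0\}$.

At these populations the data contain enough information to establish fragility. Indeed $\kappa_r\le2$, so for large $N$ Theorem 2 gives $\mathrm{CI}_r\subseteq[-2\eta,2\eta]$ with probability at least $1-\alpha$. The length is then $O(\sqrt{\log N/T_0})$.

Say that a procedure *adapts to $\mathcal F_r$* if, for all large $N$, it is honest and has length below $\ell_N$ with probability at least $1/2$ at every $P\in\mathcal F_r$. The interval $\mathrm{CI}_r$ meets this weak requirement.

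Running time refers to a randomized Turing machine that reads the digits of the observations as needed. The randomized exponential time hypothesis (rETH) asserts that, for some $s>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{sn})$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure adapts to $\mathcal F_N$.*
2. *Under rETH, no procedure with running time $O(2^{N/C})$ adapts to $\mathcal F_N$.*
3. *Under rETH, for every sufficiently large fixed $r$, no procedure with running time $O(N^{r/C})$ adapts to $\mathcal F_r$.*

The length in Proposition 3 is $O(N^{5/2}\ell_N)$, and $N=T_0^{1/q}$. The two results therefore determine the best polynomial-time length over $\mathcal F_N$ up to a power of $T_0$ that vanishes as $q$ grows. That length is Koo and Guo's rate, truncated at one. If $\lambda\le T_0^{-3/4}$, then $\ell_N$ is a constant, while $\mathrm{CI}_N$ still shrinks at a nearly parametric rate.

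The proof encodes the assignments of a formula as pre-treatment weights that the sample cannot tell apart. Any mixture of assignments leaves room for a weight shift that removes the effect. A pure satisfying assignment leaves no such room. Certifying fragility therefore amounts to refuting the formula.

**Remark 1.** The lower bounds persist if honesty is required over a larger model. For $\lambda>0$, the hard populations have nonsingular $\Sigma$ and satisfy both classical identification conditions, (E1) and (E2) of Koo and Guo.

**Remark 2.** Our upper bounds count linear programs and treat arithmetic, the least-squares fit and the eigendecomposition as exact. The reduction calls the procedure only as a black box on simulated data. It therefore also applies in an exact-arithmetic model with Gaussian draws, with the hardness hypotheses read in that model.

## 6 Conclusion and Discussion

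Exponential computation is unnecessary for Koo and Guo's rate. It is necessary, under standard hypotheses, for intervals that adapt to the population. The cost is governed by the number of factors and arises only when one seeks to establish fragility.

We have not optimized the constants or the powers of $N$, and we report no numerical study. The factor $N^3$ makes Theorem 2 a long-panel result. Coverage uses Assumption 1 only through the inequalities of Lemma 1 below, so it extends to other sampling models whenever valid radii are available. Whether the barrier also occurs for randomly drawn factor loadings remains open.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

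Cho, J. and Russell, T. M. (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *JBES* 42.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Gabrel, V., Murat, C. and Remli, N. (2010). Linear programming with interval right hand sides. *Int. Trans. Oper. Res.* 17.

Gafarov, B. (2025). Simple subvector inference on sharp identified set in affine models. *J. Econometrics*.

Guo, Z. (2024). Statistical inference for maximin effects. *JASA* 119.

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.

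Hladík, M. (2018). The worst case finite optimal value in interval linear programming. *Croat. Oper. Res. Rev.* 9.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS* 63.

Koo, T. and Guo, Z. (2025). Synthetic control with weight uncertainty: Robust identification and statistical inference. arXiv:2511.02632.

Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.

Schaefer, T. J. (1978). The complexity of satisfiability problems. *STOC*.

Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

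## Appendix A: Proofs of Theorems and Propositions

### A.1 Proof of Theorem 1

The following lemma is proved in Section B.1.

**Lemma 1.** *On an event $\mathcal G$ of probability at least $1-\alpha$, we have $\Sigma=S(I+E)S$ for a symmetric $E$, and*
$$\|E\|_2\le\epsilon,\qquad\|S(b-\widehat b)\|_2\le\sigma\epsilon/3\le\rho\le\sigma\epsilon,\qquad\|\widehat c-c\|_\infty\le\eta .$$

Work on $\mathcal G$. Then $b\in B_r$. The slab constraints are immediate, and either $h=1$ or $\|b-\widehat b\|_2\le\rho/s_N=h$. Moreover, $(x,Ex)\in\mathcal K$ for every $x$. Each $\beta\in\Omega(\Sigma,b)$ is thus feasible in (2) with $b'=b$ and $w=Ex$. Hence $\underline L\le L$.

For any symmetric $\Sigma'$ and any $b'\in\Delta^N$, linear programming duality gives
$$L(\Sigma',b',\widehat c)=\max_y\big\{\min_j(\widehat c+\Sigma'y)_j-b'^\top\Sigma'y-\lambda\|y\|_1\big\}.\tag{4}$$
In particular, this function is convex in $b'$. Taking $w=ESy$ in (3) gives $d=\Sigma y$, so
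$$\overline L-\eta\ \ge\ \max_{b'\text{ vertex of }B_r}L(\Sigma,b',\widehat c)\ \ge\ L(\Sigma,b,\widehat c)\ \ge\ L-\eta .$$
The same argument with $-c$ gives $\underline U\le U\le\overline U$. Both claims follow, because $\phi$ is nondecreasing in each argument and $[L,U]\subseteq[\underline L,\overline U]$. ∎

### A.2 Proof of Theorem 2

We show that every feasible point of (2) or (3) corresponds to a population in $\mathcal U_\delta(P)$.

*The covariance matrix.* Let $(x,w)\in\mathcal K$, so that $\|w\|_2\le N\epsilon\|x\|_2$. If $x=0$, put $E'=0$. Otherwise write $w=ax+w_\perp$ with $w_\perp\perp x$, and put
$$E'=(axx^\top+w_\perp x^\top+xw_\perp^\top)/\|x\|_2^2 .$$
Then $E'x=w$ and $\|E'\|_F\le\sqrt2N\epsilon$. Let $\Sigma'=S(I+E')S$.

Since $\widehat\Sigma\preceq2\Sigma$ on $\mathcal G$, we can write $S=\Sigma^{1/2}R$ with $\|R\|_2^2\le2$. Thus $\Sigma'=\Sigma^{1/2}(I+H)\Sigma^{1/2}$ with $H=R(E'-E)R^\top$, and
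$$\|H\|_F\le2(\sqrt2N+\sqrt N)\epsilon\le\delta .$$

*The weight.* For $b'\in B_r$, the coordinates of $b'-\widehat b$ sum to zero and are at least $-h$. Hence $\|b'-\widehat b\|_2\le2Nh$. With $s_{N+1}=0$,
$$\|S(b'-\widehat b)\|_2\le\sqrt r\rho+2Nhs_{r+1}.$$
On $\mathcal G$, we have $\frac23\lambda_i(\Sigma)\le s_i^2\le2\lambda_i(\Sigma)$ and $\rho^2\ge\sigma^2/T_0$. These give $hs_{r+1}\le\rho\sqrt{3\kappa_r}$. Consequently,
$$\|\Sigma^{1/2}(b'-b)\|_2\le\sqrt{3/2}\,\big(1+\sqrt N+2N\sqrt{3\kappa_r}\big)\sigma\epsilon\le\sigma\delta .$$
Every such pair $(\Sigma',b')$ therefore defines a member of $\mathcal U_\delta(P)$.

*The endpoints.* A feasible $\beta$ in (2) belongs to the corresponding $\Omega(\Sigma',b')$. A feasible point of (3), with $x=Sy$, has $d=\Sigma'y$. Its objective is at most $L(\Sigma',b',\widehat c)$ by (4). Taking infima and suprema over $P'\in\mathcal U_\delta(P)$,
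$$\underline L\ge\inf L(P')-2\eta,\qquad\overline L\le\sup L(P')+2\eta,\tag{5}$$
and likewise for $U$.

If $\overline L>0$, the upper end of $\mathrm{CI}_r$ is at most $\overline L$. Otherwise it equals $\min(\overline U,0)$. Every population satisfies $\tau^*\ge L$ and $\tau^*\ge\min(U,0)$. In both cases the upper end is therefore at most $\max J_\delta(P)+2\eta$. The lower end is symmetric.

If $\min J_\delta(P)>0$, then $L=\tau^*$ throughout $\mathcal U_\delta(P)$, and (5) gives the bound on $\underline\tau$. The case $\max J_\delta(P)<0$ is symmetric, and the remaining case is trivial. Finally, $E'=0$ and $b'=\widehat b$ give the claim about $\widehat\tau$. ∎

### A.3 Proof of Theorem 3

**The hard problem.** An instance of positive 1-in-3 SAT is a list of triples of Boolean variables. It is satisfiable if some assignment makes exactly one variable true in every triple. The problem is NP-complete (Schaefer, 1978).

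The following standard reduction from 3-SAT has linear size. Replace a clause $x\vee y\vee z$ by the triples $(\bar x,u_1,u_2)$, $(y,u_2,u_3)$ and $(\bar z,u_3,u_4)$, with fresh $u_i$. Enforce negations by triples $(x,\bar x,f)$. Force $f$ to be false by $(f_1,f,f_2)$, $(f_1,f,f_3)$ and $(f_1,f_2,f_3)$.

By the sparsification lemma (Impagliazzo et al., 2001), rETH also holds for formulas with linearly many clauses. It therefore yields $s_0>0$ such that instances with at most $n$ variables and $n$ triples cannot be decided in randomized time $O(2^{s_0n})$.

**Grouping.** As in Pătraşcu and Williams (2010), divide the variables into $k$ groups of size $p=\lceil n/k\rceil$, and do the same for the triples. Pad with unused variables and repeated triples. Number the assignments of each variable group by $a\in\{1,\dots,Q\}$, where $Q=2^p$.

Define $A_{ia}\in\{0,\dots,Q^2\}^k$ as follows. The $s$th base-4 digit of its $l$th coordinate counts the variables of group $i$ that assignment $a$ makes true in the $s$th triple of triple group $l$. Let $A_0$ have all $p$ digits equal to one in every coordinate. No carries occur when one vector is taken from each group. Hence the instance is satisfiable if and only if $\sum_iA_{ia_i}=A_0$ for some $a_1,\dots,a_k$.

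Let $\pi_a$ be the probability of assignment $a$ when variables are independently true with probability $1/3$. For every instance,
$$\sum_{i,a}\pi_aA_{ia}=A_0.\tag{6}$$

**The population.** Put $N=kQ(Q+1)/2+8k+5$, with $T_0$ and $\lambda$ as in Section 5. Define
$$\omega=\frac1{\lceil20\sqrt{T_0}\rceil},\quad\nu=\frac1{8kQ^2},\quad\chi=\frac{\nu\omega}{9kQ^2},\quad\zeta=\lambda\chi,\quad g=\frac{\chi}{16(4\lambda+\chi)} .$$
Since $kQ^2\le2N$, we have $\nu\ge1/(16N)$ and $\chi\ge1/(6048N^2\sqrt{T_0})$. We also have $g\ge\min(1,\chi/\lambda)/80$ and $g\ge\chi/32$. Together with $\chi\le1/8$, $\lambda\le1/4$ and $\delta_N\le10^{-6}N^{-2}$, these give
$$\delta_N\le\ell_N\le g\le\tfrac1{16},\qquad6k\delta_N\le\nu,\qquad\zeta\le\min(\omega,\lambda/4),\qquad\zeta^2\le\min(\chi/8,\lambda g).\tag{7}$$

There are $4k+2$ factors. A loading vector $x$ has a *height* $x^{\rm H}\in\mathbb R$, *masses* $x^{\rm M}\in\mathbb R^k$, *counts* $x^{\rm C}\in\mathbb R^k$, *weak coordinates* $x^{\rm W}_1,\dots,x^{\rm W}_k\in\mathbb R^2$ and a *balance* $x^{\rm B}\in\mathbb R$. The columns $G_j$ of $G$ are listed below. Unlisted coordinates are zero.

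| Control | Loading |
|---|---|
| Pure $(i,a)$ | $x^{\rm M}=e_i$, $\ x^{\rm C}=A_{ia}/(kQ^2)$, $\ x_i^{\rm W}=\omega(a/Q,\,a^2/Q^2)$ |
| Mixed $(i,\{a,a'\})$, $a\ne a'$ | the average of $(i,a)$ and $(i,a')$, but with $x^{\rm B}=-1$ |
| Reservoir $\circ$ | $0$ |
| Switch $\star$ and its twin $\star'$ | $x^{\rm H}=4\lambda$, $\ x^{\rm B}=\nu$ |
| Two probes for each non-height coordinate $l$ | $x^{\rm H}=1$, $\ x_l=\pm1$ |

Let $\Sigma=G^\top G+\zeta^2I$ and $\sigma=1$. Then $\Sigma_{jj}\le3+2\omega^2+\zeta^2\le4$. After treatment, let $X_t=e_\star$ and $Y_t\sim\mathcal N(1/4-g,1)$. Thus $\|c\|_\infty\le1$ and
$$c^\top\beta=1/4-g-\beta_\star .$$
Let $b^0$ put weight $1/2$ on the reservoir and $\pi_a/(2k)$ on each pure control $(i,a)$. Call this population $P^0$. Its construction does not require solving the instance. The next two lemmas are proved in Sections B.2 and B.3.

**Lemma 2.** *If the instance is satisfiable, some $P^1\in\mathcal P$ has $\tau^*(P^1)\ge g$ and a sample law within total variation distance $1/40$ of that of $P^0$.*

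**Lemma 3.** *If the instance is unsatisfiable, then $J_{\delta_N}(P^0)=\{0\}$, and hence $P^0\in\mathcal F_{4k+2}$.*

**The reduction.** Run a procedure that adapts to $\mathcal F_{4k+2}$ on a sample simulated from $P^0$. Record whether $\sup\mathrm{CI}<\ell_N$.

If the instance is unsatisfiable, the interval contains zero and has length below $\ell_N$ with probability at least $1/2-\alpha$. The recorded event then has probability at least $0.4$. If the instance is satisfiable, honesty and (7) bound its probability under $P^1$ by $\alpha$. Its probability under $P^0$ is then at most $0.125$. A constant number of repetitions decides the instance with bounded error.

A procedure that runs for $D$ steps reads at most $D$ digits of each observation. The observations are rational affine functions of independent standard normal variables. Each is constant or has variance at least $2^{-\mathrm{poly}(N)}$. Their digits can therefore be generated jointly to total variation error $0.01$ in polynomial time. The whole reduction takes time $O(D^{C_1}N^{C_2})$, where $C_1$ is absolute and $C_2$ does not depend on $k$.

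For parts 1 and 2, take $k=n$. Then $Q=2$, $N=11n+5$ and $4k+2\le N$. Polynomial $D$ gives $\mathrm{NP}\subseteq\mathrm{BPP}$. If $C>11C_1/s_0$, then $D=O(2^{N/C})$ contradicts rETH.

For part 3, take $k=\lfloor(r-2)/4\rfloor$, so that $N=O_k(4^{n/k})$ and $r\le5k$ for large $r$. If $D=O(N^{r/C})$, the reduction takes time
$$O_k\big(2^{(10C_1/C+2C_2/k)n}\big).$$
With the same $C$, this contradicts rETH once $k$ is large. ∎

### A.4 Proofs of the Propositions and the Corollary

**Proposition 1.** For $|x|\le1/2$, we have $x-\log(1+x)\le x^2$. The Kullback–Leibler divergence of $P'\in\mathcal U_\delta(P)$ from $P$ is therefore at most $\delta^2/2+3\delta^2/4$ per pre-treatment period. The two terms come from $X_t$ and from $Y_t$ given $X_t$. By Pinsker's inequality, the sample laws are within total variation distance $1/20$. Under $P$, the interval thus contains any two prescribed values $\tau^*(P')$ with probability at least $0.9-2\alpha$. Let these values tend monotonically to the ends of $J_\delta(P)$. ∎

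**Proposition 2.** Let $k=N-r\ge1$, and let the columns of $O$ be an orthonormal basis of $\ker\Sigma$. Each perturbed matrix is the sum of $\widehat\Sigma$, a Gaussian linear combination of the matrices $X_tX_t^\top-\widehat\Sigma$, and an almost surely positive multiple of $W$. Here $W$ is symmetric with i.i.d. standard normal lower-triangular entries. Since $O^\top X_t=0$, a draw is retained only if $O^\top WO\succeq0$. This means that
$$F(W)=\|O^\top WO\|_*-\operatorname{tr}(O^\top WO)$$
vanishes, where $\|\cdot\|_*$ is the nuclear norm.

The function $F$ is $\sqrt{8k}$-Lipschitz in the independent entries. Write $W$ as an orthogonally invariant Gaussian matrix $W_1$ with off-diagonal variance $1/2$, plus an independent centered matrix. Jensen's inequality and the semicircle law give $\mathbb EF\ge\mathbb E\|O^\top W_1O\|_*\ge k^{3/2}/C$. Gaussian concentration yields $\Pr(F=0)\le e^{-k^2/C}$. A union bound over the $M$ draws finishes the proof. ∎

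**Proposition 3.** On $\mathcal G$, every $\beta\in\Delta^N$ satisfies
$$\|\widehat\Sigma(\beta-\widehat b)-\Sigma(\beta-b)\|_\infty\le\|S^2(b-\widehat b)\|_\infty+\|SES(\beta-b)\|_\infty\le\xi_0 .$$
For $\lambda>0$, contraction toward $b$ by the factor $\lambda/(\lambda+\xi_0)$ maps $\Omega(\widehat\Sigma,\widehat b)$ into $\Omega(\Sigma,b)$. Contraction toward $\widehat b$ does the reverse. The two sets are thus within $\ell_1$ Hausdorff distance $2\min(1,\xi_0/\lambda)$, a bound that is trivial at $\lambda=0$. Coverage follows. The length bound follows from $\widehat\Sigma\preceq2\Sigma$, $\rho\le\sigma\epsilon$ and $\|\widehat c\|_\infty\le\|c\|_\infty+\eta$. ∎

**Corollary 1.** The matrices $\Sigma$ and $\Sigma^{1/2}$ have the same kernel. For $P'\in\mathcal U_\delta(P)$, it follows that $\|(\Sigma'-\Sigma)d\|_\infty\le C_P\delta\|\Sigma d\|_\infty$ for all $d$. For small $\delta$, contraction toward $b'$ by $1-C_P\delta$ maps each of $\Omega(\Sigma',b')$ and $\Omega(\Sigma,b')$ into the other.

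Hoffman's (1952) theorem bounds the Hausdorff distance between non-empty polyhedra with a common constraint matrix by a constant times the distance between their right-hand sides. The constant depends only on the matrix. Hence $\Omega(\Sigma,b')$ and $\Omega(\Sigma,b)$ are within $C_P\delta$, uniformly in $\lambda$. So $J_\delta(P)$ has length at most $C_P\delta$, and Theorem 2 applies with $r=N$. ∎

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Let $z=\sqrt{2\log(10/\alpha)}$. The singular values of a standard Gaussian $T_0\times m$ matrix lie within $\sqrt m+z$ of $\sqrt{T_0}$, except with probability $2e^{-z^2/2}=\alpha/5$ (Davidson and Szarek, 2001). Write the design as $\mathbf X=\mathbf Z\Sigma^{1/2}$, and apply this to $\mathbf Z$ and to $u/\sigma$. We obtain
$$(1-\epsilon/3)^2\Sigma\preceq\widehat\Sigma\preceq(1+\epsilon/3)^2\Sigma,\qquad\Big|\frac{\|u\|_2}{\sigma\sqrt{T_0}}-1\Big|\le\frac\epsilon3 .$$
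Since $\epsilon\le1/2$, the first bound implies $(1-\epsilon)\widehat\Sigma\preceq\Sigma\preceq(1+\epsilon)\widehat\Sigma$. Take $E=S^+(\Sigma-\widehat\Sigma)S^+$, where $S^+$ is the pseudoinverse.

Let $\Pi$ project onto the column space of $\mathbf X$. Except with probability $\alpha/10$, $\|\Pi u\|_2\le\sigma(\sqrt N+z)$. The fit $\mathbf X\widehat b$ is the projection of $\mathbf Xb+\Pi u$ onto the convex set $\mathbf X\Delta^N$. Hence $\|S(\widehat b-b)\|_2\le\sigma\epsilon/3$. The triangle inequality gives $|\widehat\sigma/\sigma-1|\le2\epsilon/3\le1/3$, which yields the bounds on $\rho$.

Finally, a union bound gives $\|\widehat c-c\|_\infty\le\eta$ except with probability $\alpha/2$. The failure probabilities sum to $\alpha$. ∎

### B.2 Proof of Lemma 2

Choose $a_1,\dots,a_k$ with $\sum_iA_{ia_i}=A_0$. Let $b^1$ put weight $1/2$ on the reservoir and $1/(2k)$ on each $(i,a_i)$. Obtain $P^1$ from $P^0$ by replacing $b^0$ with $b^1$.

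*Indistinguishability.* By (6), $G(b^1-b^0)$ vanishes outside the $2k$ weak coordinates. Each of these is at most $\omega/(2k)$ in absolute value. Also $\|b^1-b^0\|_2^2\le1/2$ and $\zeta\le\omega$. Thus $(b^1-b^0)^\top\Sigma(b^1-b^0)\le\omega^2$. The divergence between the samples is at most $T_0\omega^2/2\le1/800$, and Pinsker's inequality gives the total variation bound.

*The effect survives.* Let $\beta\in\Omega(\Sigma,b^1)$. Put $\theta=\beta_\star+\beta_{\star'}$, and let $m$ and $\psi$ be the total weights on mixed controls and on probes. The vector $z=G(\beta-b^1)$ has height $4\lambda\theta+\psi$. The constraints indexed by the two probes of coordinate $l$ give
$$|z_l|\le\lambda+\zeta^2-4\lambda\theta-\psi .$$
Let $\bar z$ be $z$ with the contribution of the probes removed. Every non-height coordinate then satisfies
$$|\bar z_l|\le\xi:=\lambda+\zeta^2-4\lambda\theta .$$
The balance coordinate gives $\nu\theta\le m+\xi$.

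Consider the linear functional
$$F(x)=\sum_{i=1}^k\Big(\frac{Q^2}\omega x^{\rm W}_{i2}-\frac{2a_iQ}\omega x^{\rm W}_{i1}+a_i^2x^{\rm M}_i\Big).$$
It equals $(a-a_i)^2$ at the pure control $(i,a)$, so it is at least $1/2$ at every mixed control. It vanishes at $\circ$, $\star$, $\star'$ and $Gb^1$. Therefore
$$m/2\le F(\bar z)\le4kQ^2\xi/\omega .$$
Combining the two bounds gives $\nu\theta\le9kQ^2\xi/\omega$, that is, $\chi\theta\le\xi$. By (7),
$$\theta\le\frac{\lambda+\zeta^2}{4\lambda+\chi}\le\frac{\lambda+\chi/8}{4\lambda+\chi}=\frac14-2g .$$
Hence $c^\top\beta\ge g$ throughout $\Omega(\Sigma,b^1)$, and $\tau^*(P^1)\ge g$. ∎

### B.3 Proof of Lemma 3

Write $\delta=\delta_N$ and take any $(\Sigma',b')$ from $\mathcal U_\delta(P^0)$. We exhibit two weights in $\Omega(\Sigma',b')$ whose effects bracket zero.

*The weight $b'$ must mix assignments.* We have $\|G(b'-b^0)\|_\infty\le\delta$. Heights are nonnegative and $Gb^0$ has height zero, so $b'$ puts weight at most $\delta$ on probes. The non-probe part of $Gb'$ is thus within $2\delta$ of $Gb^0$ in each coordinate. In particular, each group has total weight within $2\delta$ of $1/(2k)$. The balance coordinate shows that the mixed controls have total weight $m\le\nu+2\delta$.

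Let $(i,a_i)$ be a heaviest pure control of group $i$, and let $D$ be the total weight on all other pure controls. Counts lie in $[0,1/k]$. Moving the weight of each group onto $(i,a_i)$ therefore changes each count by at most $(D+m)/k$. Resetting the group weights to $1/(2k)$ changes it by at most a further $2\delta$. The resulting count vector is $\sum_iA_{ia_i}/(2k^2Q^2)$.

Since the instance is unsatisfiable, this vector differs in some coordinate from the counts $A_0/(2k^2Q^2)$ of $Gb^0$ by at least $1/(2k^2Q^2)=4\nu/k$. Hence
$$4\nu\le D+m+4k\delta\le D+\nu+6k\delta .$$
By (7), $D\ge2\nu$.

*Mixtures can be merged.* Let $w_i$ be the total pure weight in group $i$, and ignore groups with $w_i=0$. For each pair $\{a,a'\}$, move weight $b'_{ia}b'_{ia'}/w_i$ from each of $(i,a)$ and $(i,a')$ to their mixed control. Control $(i,a)$ loses $b'_{ia}(w_i-b'_{ia})/w_i\le b'_{ia}$, so the move is feasible. The total weight moved is
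$$\sum_{i,a}\frac{b'_{ia}(w_i-b'_{ia})}{w_i}\ge\sum_i(w_i-b'_{ia_i})=D .$$
By scaling this move, we can lower the balance by any amount in $[0,2\nu]$ without changing any other coordinate.

*Two weights.* Put $\theta=\max(0,1/4-g-b'_\star-b'_{\star'})$. The controls $\circ,\star,\star'$ carry total weight at least $1/2-2k\delta-\delta\ge1/4$, so $\theta\le b'_\circ$.

For the first weight, move $\theta$ from $\circ$ to $\star$, move all weight from $\star'$ to $\star$, and merge an amount $\nu\theta$. The result $\beta$ has $c^\top\beta\le0$. The balance changes cancel, so the only possibly nonzero coordinate of $G(\beta-b')$ is its height, $4\lambda\theta\le\lambda(1-4g)$.

For the second weight, start from $b'$ and move all weight from $\star$ to $\star'$. The result has $c^\top\beta=1/4-g>0$ and $G(\beta-b')=0$.

*Both weights are admissible.* In either case put $d=\beta-b'$. All heights lie in $[0,1]$, so (7) gives
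$$\|\Sigma d\|_\infty\le\lambda(1-4g)+\zeta^2\le\lambda(1-3g),\qquad\|\Sigma^{1/2}d\|_2\le\lambda+2\zeta\le3\lambda/2 .$$
Since $\Sigma'=\Sigma^{1/2}(I+H)\Sigma^{1/2}$ with $\|H\|_2\le\delta\le g$, and $\Sigma_{jj}\le4$,
$$\|\Sigma'd\|_\infty\le\lambda(1-3g)+2\delta\cdot3\lambda/2\le\lambda .$$
Both weights belong to $\Omega(\Sigma',b')$. Thus $L\le0\le U$, and $\tau^*=0$ throughout $\mathcal U_\delta(P^0)$. ∎
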